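# A Short Proof that Simplex Constraints Do Not Suffice for the Balanced $k$-Cut Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural continuous relaxation of the balanced $k$-cut problem replaces set functions by their Lovász extensions and partitions by matrices with rows in the simplex. Rangapuram, Mudrakarta and Hein proved that this relaxation is void if the balancing function is symmetric or the graph is disconnected: it has an optimal solution which is built from a $2$-cut and cannot be rounded to a $k$-partition. Their proof rests on the exact relaxation theorem for two clusters. We give a self-contained proof in which one identity yields the lower bound and its attainment in both cases. The same identity describes all optimal solutions. We also show that the failure of rounding depends on neither hypothesis.

## 1 Introduction

Balanced graph cuts are a standard model for clustering, and they are usually minimized through a relaxation [1, 2]. For two clusters, relaxations based on the total variation are exact [3, 4, 5]. This has been extended to arbitrary ratios of non-negative set functions [6] and to more general domains [7, 8]. For $k$ clusters, Bresson et al. [9] proposed to minimize a sum of $k$ such ratios under simplex constraints.

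Rangapuram, Mudrakarta and Hein [10, Theorem 2] showed that these constraints are too weak. This theorem is the reason for the additional constraints in their relaxation, and it is the subject of the present paper. Their proof has three parts. The lower bound is imported from the exactness theorem of Hein and Setzer [5]. A particular matrix is then evaluated using homogeneity. Finally, the argument is adapted to disconnected graphs. The shortest complete route known to us adds to these a proof of the imported theorem by optimal thresholding, as in [6, Lemma 2 and Theorem 1].

We replace all of these steps by integrating one non-negative set function over the level sets of a column. The proof needs no exactness theorem, no choice of a best threshold and no homogeneity. Exactness for $k=2$ becomes a special case of the result.

The tools are classical. The level set integral is the co-area formula for the Lovász extension [11, 12], which also underlies [5, 6, 7, 8]. Subtracting a multiple of the denominator from the numerator is Dinkelbach's device [13], and the idea of building a solution from an optimal $2$-cut is due to [10]. What we add is the reduction to a single identity, together with the observation that the two rows of such a solution can be placed almost anywhere in the simplex.

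## 2 Balanced Graph Cuts

Let $G$ be a graph on a set $V$ of $n$ vertices with symmetric weights $w_{ij}\ge 0$. We write $\overline A=V\setminus A$ and
$$\mathrm{cut}(A,\overline A)=\sum_{i\in A,\ j\in\overline A}w_{ij},\qquad \mathrm{TV}(f)=\frac12\sum_{i,j}w_{ij}|f_i-f_j|.$$
The level sets of $f\in\mathbb R^n$ are $\{f>\theta\}=\{i\in V: f_i>\theta\}$. The probability simplex in $\mathbb R^k$ is $\Delta_k$, with vertices $e_1,\dots,e_k$.

As in [10], a *balancing function* is a map $\hat S:2^V\to\mathbb R_+$ with $\hat S(\emptyset)=0$ and $\hat S(A)>0$ for $A\ne\emptyset,V$. It is *symmetric* if $\hat S(A)=\hat S(\overline A)$ for all $A$.

**Definition 1.** Number the vertices so that $f_1\le\dots\le f_n$. The **Lovász extension** of $\hat S$ is
$$S(f)=f_1\hat S(V)+\sum_{i=1}^{n-1}(f_{i+1}-f_i)\,\hat S(\{f>f_i\}).$$

This is the definition in [10] after summation by parts. For $f\in[0,1]^n$ we have
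$$S(f)=\int_0^1\hat S(\{f>\theta\})\,d\theta,\qquad \mathrm{TV}(f)=\int_0^1\mathrm{cut}(\{f>\theta\},\{f\le\theta\})\,d\theta.\tag{1}$$
The first formula is Definition 1 read as the integral of a step function. The second holds because the edge $ij$ is cut for $\theta$ in an interval of length $|f_i-f_j|$. Note that $S(f)>0$ if $f\in[0,1]^n$ is not constant.

### 2.1 Balanced $k$-cuts

Let $2\le k\le n$. The balanced $k$-cut problem asks for a partition of $V$ into $k$ non-empty sets which minimizes
$$\mathrm{BCut}(C_1,\dots,C_k)=\sum_{l=1}^k\frac{\mathrm{cut}(C_l,\overline{C_l})}{\hat S(C_l)}.$$
Two examples are the *Ratio Cheeger Cut*, $\hat S(A)=\min\{|A|,|\overline A|\}$, and the *Asymmetric Ratio Cheeger Cut* of [9], $\hat S(A)=\min\{(k-1)|A|,|\overline A|\}$.

## 3 The Simplex Relaxation of the Balanced $k$-Cut Problem

A matrix $F\in\mathbb R^{n\times k}$ has columns $F_l$ and rows $F_{(i)}$. The relaxation under study is
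$$\min_F\ E(F):=\sum_{l=1}^k\frac{\mathrm{TV}(F_l)}{S(F_l)}\qquad\text{subject to: } F_{(i)}\in\Delta_k,\quad i\in V.\tag{2}$$
Feasible matrices are understood to have $S(F_l)>0$ for all $l$, so that $E$ is defined. *Rounding* sends vertex $i$ to the set indexed by the largest entry of $F_{(i)}$, with ties resolved at random.

The following is Theorem 2 of [10], with a larger family of optimal solutions.

**Theorem 1.** *Suppose that $\hat S$ is symmetric or that $G$ is disconnected. Let $(C,\overline C)$ be an optimal $2$-cut and put $\lambda=\frac12\mathrm{BCut}(C,\overline C)$. Take $a,b\in\Delta_k$ with $a_l\neq b_l$ for all $l$, and let $F^*$ have row $a$ on $C$ and row $b$ on $\overline C$. Then $F^*$ is an optimal solution of (2), with value $k\lambda$.*

*For $a=e_1$ and $b=\frac1{k+1}(2,1,\dots,1)$, this solution rounds to $(V,\emptyset,\dots,\emptyset)$, which is not a $k$-partition.*

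**Proof:** The set function
$$g(A)=\mathrm{cut}(A,\overline A)-\lambda\hat S(A)$$
is non-negative and vanishes at $\emptyset,C,\overline C,V$. For symmetric $\hat S$ this restates the optimality of $C$, since $\hat S(V)=0$ and $\mathrm{BCut}(A,\overline A)=2\,\mathrm{cut}(A,\overline A)/\hat S(A)$. For disconnected $G$ it holds since $\lambda=\mathrm{cut}(C,\overline C)=0$.

By (1), every column of a feasible matrix satisfies
$$\mathrm{TV}(F_l)-\lambda S(F_l)=\int_0^1 g(\{F_l>\theta\})\,d\theta\ \ge\ 0,\tag{3}$$
so each ratio in (2) is at least $\lambda$. The columns of $F^*$ are not constant, so $F^*$ is feasible. Their level sets are among $\emptyset,C,\overline C,V$, so the integral vanishes and each ratio equals $\lambda$. Finally, for the stated $a$ and $b$, the first entry of every row is strictly the largest. $\square$

The solution used in [10] corresponds to $a=e_1$ and $b=(0,\alpha_2,\dots,\alpha_k)$ with all $\alpha_l>0$. If the largest $\alpha_l$ is unique, its rounding leaves $k-2$ sets empty. For $k=2$ it is the matrix $[\mathbf 1_C,\mathbf 1_{\overline C}]$, so we have also proved the exactness result [10, Theorem 1].

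**All optimal solutions:** For a single ratio, the level sets of a minimizer are known to be optimal sets, see e.g. [14, 15]. The equality case of (3) gives the analogue for (2).

**Corollary 1.** *In the setting of Theorem 1, a feasible $F$ is optimal if and only if $(A,\overline A)$ is an optimal $2$-cut for every level set $A\ne\emptyset,V$ of every column of $F$. If the optimal $2$-cut is unique up to order, every optimal solution has at most two distinct rows.*

**Proof:** The matrix $F$ is optimal exactly when all $k$ integrals in (3) vanish. Each level set $A\neq\emptyset,V$ occurs on an interval of positive length, so this means that $g(A)=0$ for all of them. Under either hypothesis, $g(A)=0$ is equivalent to $\mathrm{BCut}(A,\overline A)=2\lambda$. If only $C$ and $\overline C$ have this property, then no level set separates two vertices on the same side of the cut, and their rows agree. $\square$

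Thus, if the optimal $2$-cut is unique and $k\ge3$, no rounding rule which treats equal rows alike obtains a $k$-partition from any optimal solution. Without uniqueness one can only assert that some optimal solution fails, which is what the proof in [10] establishes. For example, take the Ratio Cheeger Cut on a triangle with unit weights and $k=3$. All $2$-cuts are optimal, so the identity matrix solves (2), and it rounds to a $3$-partition.

**Rounding can fail for every balancing function:** The choice of $a$ and $b$ above exploits the fact that adding a constant to a column affects rounding but not the total variation. This works without either hypothesis of Theorem 1.

**Proposition 1.** *Let $G$ and the balancing function $\hat S$ be arbitrary, and let $F$ be feasible for (2). The matrix $F'$ with rows $\frac13F_{(i)}+\frac23e_1$ is feasible, satisfies $E(F')\le E(F)$, and rounds to $(V,\emptyset,\dots,\emptyset)$. In particular, $F'$ is optimal whenever $F$ is.*

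**Proof:** The rows of $F'$ lie in $\Delta_k$ and have first entry at least $\frac23$. For every $l$ we have $\mathrm{TV}(F'_l)=\frac13\mathrm{TV}(F_l)$. Definition 1 and $\hat S(V)\geq 0$ give $S(F'_l)\ge\frac13S(F_l)>0$. $\square$

This includes the relaxation of [9] on connected graphs, which [10, Theorem 2] does not cover. The other half of that theorem, that an optimal solution comes from a $2$-cut, does not extend to this case. To see this, take the Asymmetric Ratio Cheeger Cut on the unit triangle with $k=3$, and a feasible matrix whose rows agree on a pair of vertices. A column has ratio $2$ if it is larger on the pair, and ratio $1$ if it is larger on the third vertex. Since all rows have the same sum, some column is larger on the pair. Hence the objective is at least $4$, whereas the identity matrix has objective $3$.

## 4 Monotonic Descent for the Tight Relaxation

For completeness we also derive the exactness and descent guarantees for the relaxation proposed in [10]. The arguments in this section are those of [10] in condensed form, and we claim no new idea for them.

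Put $m=\min_{A\ne\emptyset,V}\hat S(A)$ and $M=\max_A\hat S(A)$, and fix $I\subseteq V$. The *tight relaxation* adds to (2) the constraints
$$F_{(i)}\in\{e_1,\dots,e_k\}\quad(i\in I),\qquad S(F_l)\ge m\quad(l=1,\dots,k).$$
The indicator matrix of a $k$-partition satisfies them, and its objective is the $\mathrm{BCut}$ of the partition. For $I=V$ nothing else is feasible, since the first constraint assigns each vertex to one set and the second excludes empty sets. This is [10, Proposition 1].

**Descent algorithm:** Let $\hat S$ be submodular. Then $S$ is convex [11], a fact used only for the existence of subgradients. Given $F^t$ feasible for the tight relaxation, put $\lambda_l=\mathrm{TV}(F^t_l)/S(F^t_l)$, choose $s_l\in\partial S(F^t_l)$, and consider
$$\begin{aligned}
\min_{F,\ \delta^+,\delta^-\in\mathbb R^k_+}\quad&\sum_{l=1}^k(\delta^+_l-\delta^-_l)\\
\text{subject to:}\quad&\mathrm{TV}(F_l)\le\lambda_l\langle s_l,F_l\rangle+m\delta_l^+-M\delta_l^-,\qquad \langle s_l,F_l\rangle\ge m\quad(l=1,\dots,k),\\
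&F_{(i)}\in\Delta_k\quad(i\in V),\qquad F_{(i)}=F^t_{(i)}\quad(i\in I).
\end{aligned}\tag{4}$$
The size constraint is printed in [10] with $F_l^t$ in place of the variable $F_l$. The derivation and the dual updates there show that the form above is intended. The algorithm terminates if $(F^t,0,0)$ is optimal for (4), and otherwise takes $F^{t+1}$ from a minimizer.

**Theorem 2** ([10, Theorem 3]). *Either the algorithm terminates, or $F^{t+1}$ is feasible for the tight relaxation and $E(F^{t+1})<E(F^t)$.*

**Proof:** By Definition 1, $S$ is positively homogeneous. Testing the subgradient inequality at $0$ and $2F^t_l$ gives $\langle s_l,F^t_l\rangle=S(F^t_l)$, and hence $\langle s_l,f\rangle\le S(f)$ for all $f$. In particular, $(F^t,0,0)$ is feasible for (4), with value $0$.

Every feasible point of (4) satisfies $m\le\langle s_l,F_l\rangle\le S(F_l)\le M$, where the last inequality comes from (1). Therefore $F$ is feasible for the tight relaxation and
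$$\mathrm{TV}(F_l)\le(\lambda_l+\delta_l^+-\delta_l^-)\,S(F_l).$$
Dividing by $S(F_l)$ and summing gives $E(F)\le E(F^t)+\sum_l(\delta_l^+-\delta_l^-)$. As $E\ge0$, the polyhedral problem (4) is bounded below and attains its minimum. This minimum is negative unless the algorithm terminates. $\square$

## 5 Conclusion

The degeneracy of the simplex relaxation follows from identity (3), which is immediate from the definitions. It covers symmetric balancing functions and disconnected graphs together, contains the exactness result for two clusters, and determines all optimal solutions. The failure of rounding is more general, since moving all rows towards one vertex of the simplex never increases the objective.
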